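# Convex minimization with a quadratic majorant that is loose in few directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex quadratic, the conjugate gradient method preconditioned by a majorant tolerates a few directions in which the majorant is loose, whereas Weiszfeld's method is governed by the worst direction. We determine how much of this advantage can be kept for nonquadratic functions. Consider a convex function with a quadratic majorant of fixed curvature. Suppose that the majorant overestimates the true curvature by a factor of at most $\kappa$, except in $r$ directions that may vary from point to point. We give a deterministic method that reaches accuracy $\varepsilon$, relative to the squared initial distance, with $O(r^{3/2}\sqrt\kappa\,\log^3(1/\varepsilon))$ evaluations of the function and its gradient. The bound is independent of the dimension and requires no strong convexity. For $\kappa\ge4$, deterministic methods and unrestricted dimension, the complexity of this class is $\min\{\varepsilon^{-1/2},r^{3/2}\sqrt\kappa\}$, up to powers of $\log(1/\varepsilon)$. If the exceptional directions stay in a fixed but unknown subspace, the exponent $3/2$ drops to $1$, as for quadratics. Only evaluations are counted; the method also computes centroids in dimension $O(r\log(1/\varepsilon))$.

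**Key Words.** Conjugate gradient methods, quadratic majorants, Weiszfeld's method, small eigenvalues, oracle complexity.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}\mathcal J(x),\tag{1}$$

where $\mathcal J$ is convex and differentiable, and where a symmetric positive definite matrix $Q$ is known such that

$$\mathcal J(x')\le\mathcal J(x)+\nabla\mathcal J(x)^{\mathrm t}(x'-x)+\|x'-x\|_Q^2/2,\quad\forall x,x'\in\mathbb R^n,\tag{2}$$

with $\|v\|_Q^2=v^{\mathrm t}Qv$. Repeated minimization of the right-hand side is the constant-curvature form of Weiszfeld's method (Refs. 1, 2). Extending Ref. 3, Labat and Idier (Ref. 4) use the scalar version of this method as a closed-form stepsize for conjugate gradient (CG) methods, and prove global convergence. They conclude by stressing the value of tight majorants and by recommending CG in place of Weiszfeld's method, but they give no rate.

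For quadratic objectives, there is a strong quantitative reason for this recommendation. Suppose that at most $r$ eigenvalues of $Q^{-1}\nabla^2\mathcal J$ are smaller than $1/\kappa$. We call the corresponding directions *flat*. Let $R$ bound the $Q$-distance from the starting point to a minimizer, let the target error be $\varepsilon R^2$ with $\varepsilon\in(0,1/2)$, and put

$$\Lambda=\log_2(40/\varepsilon).$$

A single flat direction can force Weiszfeld's method to perform of the order of $1/\varepsilon$ iterations. Linear CG needs only $O(r\sqrt\kappa\,\Lambda)$ iterations (Ref. 5; see Section 6.1).

The hypothesis makes sense at each point of a nonquadratic function. In edge-preserving image restoration, for instance, the number of flat directions is at most the number of edges of the current image. However, the flat directions then move with the point and may together span the whole space, so the polynomial argument behind linear CG no longer applies. Our aim is to find the complexity of (1) in this situation.

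Let $N_{\rm mov}$ be the least number of evaluations of $(\mathcal J,\nabla\mathcal J)$ with which a deterministic method guarantees the error $\varepsilon R^2$, in every dimension, when there are at most $r\ge1$ flat directions at each point. Let $N_{\rm fix}$ be the corresponding number when the flat directions stay in one unknown subspace. The precise hypotheses are given in Section 2. For $\kappa\ge4$, we prove that

$$c\min\{\varepsilon^{-1/2},\ r^{3/2}\sqrt{\kappa/\Lambda}\}\le N_{\rm mov}\le C\min\{\varepsilon^{-1/2},\ r^{3/2}\sqrt\kappa\,\Lambda^3\},\tag{3}$$

$$c\min\{\varepsilon^{-1/2},\ r\sqrt\kappa\}\le N_{\rm fix}\le C\min\{\varepsilon^{-1/2},\ r\sqrt\kappa\,\Lambda^3\},\tag{4}$$

where $c$ and $C$ denote positive absolute constants. Thus, the cost is polylogarithmic in the accuracy, however small the curvature in the flat directions may be. Up to logarithms, a nonquadratic function with fixed flat directions is no harder than a quadratic one. Motion of the flat directions costs a factor $\sqrt r$, which no deterministic method can avoid.

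To our knowledge, the best bounds available for these classes made no use of $r$ and $\kappa$. They are $O(\varepsilon^{-1/2})$ for the accelerated gradient method (Ref. 6), also attained by the hybrid CG method of Ref. 7, and $O(n\Lambda)$ for the method of centers of gravity (Refs. 8, 9). The linear rates of majorize-minimize subspace methods in Ref. 10 depend on the smallest eigenvalue. The dimension-free rates of the Krylov cubic Newton method for convex functions (Ref. 11) are sublinear.

Two earlier results are closer to ours. Cohen et al. (Ref. 12) obtain a polylogarithmic bound for the geometric median by exploiting a single flat direction, but their analysis relies on the explicit form of that objective. Gladin et al. (Ref. 13) nest an accelerated method inside a cutting plane method when the function is strongly convex along a *known* subspace of small codimension. We use the same nesting, but the subspace has to be discovered from gradients. This may be seen as a nonlinear counterpart of deflation in linear CG (Ref. 14). The resulting method has closed-form inner steps but is not itself a CG method. We show that neither the closed-form stepsize with curvature $Q$ nor exact minimization over the span of all past gradients attains (3) or (4).

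Section 2 states the assumptions and bounds the width of the level sets. Section 3 studies a search on an affine slice, which Section 4 turns into the upper bounds. The lower bounds are proved in Section 5. Section 6 returns to CG methods, first for quadratic and then for general objectives.

## 2 Preliminaries

Let $r\ge1$ be an integer and let $\kappa\ge1$.

**Assumption 1.** *The function $\mathcal J$ is convex and differentiable, satisfies (2), and has a minimizer $x^*$ with $\|x^*-x_0\|_Q\le R$.*

We write $\mathcal J^*=\mathcal J(x^*)$ and $L_\eta=\{x\mid\mathcal J(x)\le\mathcal J^*+\eta\}$.

**Assumption 2.** *For every $x\in L_{20R^2}$, there is a subspace $E_x$ of codimension at most $r$ such that*

$$\liminf_{t\to0}\frac{\mathcal J(x+tv)+\mathcal J(x-tv)-2\mathcal J(x)}{t^2}\ge\frac{\|v\|_Q^2}{\kappa},\quad\forall v\in E_x.$$

For a twice differentiable function, this means that at most $r$ eigenvalues of $Q^{-1}\nabla^2\mathcal J(x)$ are smaller than $1/\kappa$. The next assumption implies Assumption 2, and is equivalent to it for quadratics.

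**Assumption 3.** *There is a subspace $Z$ of dimension at most $r$ such that $\mathcal J-\operatorname{dist}_Q(\cdot,Z)^2/(2\kappa)$ is convex.*

An *evaluation* returns $\mathcal J$ and $\nabla\mathcal J$ at one point. A *deterministic method* chooses each evaluation point, and its output, as a function of $n,Q,x_0,R,r,\kappa,\varepsilon$ and of the previous answers. It is given neither $E_x$ nor $Z$. The positive integer $N_{\rm mov}$ refers to Assumptions 1 and 2, and $N_{\rm fix}$ to Assumptions 1 and 3.

After an affine change of variables and a scaling of $\mathcal J$, we may suppose that $Q$ is the identity, $x_0=0$ and $R=1$. This normalization is in force up to the end of Section 5. Let

$$W=32r\kappa\ \text{ under Assumption 2},\qquad W=16\kappa\ \text{ under Assumption 3}.$$

These two assumptions enter the upper bounds only through the following lemma.

**Lemma 2.1.** *Suppose that Assumption 1 holds, together with Assumption 2 or 3. Let $0<\eta\le20$. If $L_\eta$ contains $2r$ segments of length at least $\omega>0$ with pairwise orthogonal directions, then $\omega^2\le W\eta$.*

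*Proof.* Let $c_i$ be the midpoints of the segments, and $n_i$ their unit directions.

Consider Assumption 2 first. Let $\bar c$ be the mean of the $c_i$, and let $a=\omega/(4r)$. For $s\in[-a,a]^{2r}$, convexity gives

$$x(s)=\bar c+\sum_is_in_i=\frac1{2r}\sum_i(c_i+2rs_in_i)\in L_\eta.$$

Fix $\vartheta\in(0,1/\kappa)$, and let $s$ maximize $\mathcal J(x(s))-\vartheta\|s\|^2/2$ over this cube. Suppose that $r+1$ coordinates of $s$ lie in $(-a,a)$. The span of the corresponding $n_i$ then contains a unit vector $v\in E_{x(s)}$. By maximality, the second difference of $\mathcal J$ at $x(s)$ along $tv$ is at most $\vartheta t^2$ for small $t$, which contradicts Assumption 2.

Hence at least $r$ coordinates equal $\pm a$. Comparison with $s=0$ yields

$$\eta\ge\mathcal J(x(s))-\mathcal J(\bar c)\ge\vartheta ra^2/2=\vartheta\omega^2/(32r).$$

It remains to let $\vartheta$ tend to $1/\kappa$.

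Under Assumption 3, let $\Pi$ be the orthogonal projector onto $Z^\perp$. Since $\sum_i\|\Pi n_i\|^2\ge2r-\dim Z\ge r$, some $i$ satisfies $\|\Pi n_i\|^2\ge1/2$. Midpoint convexity of $\mathcal J(x)-\|\Pi x\|^2/(2\kappa)$ on that segment gives $\mathcal J^*\le\mathcal J(c_i)\le\mathcal J^*+\eta-\omega^2/(16\kappa)$. □

We also need the lower model produced by Nesterov's accelerated method (Refs. 6, 15). Let $G$ be a differentiable convex function satisfying (2), let $P$ be an orthogonal projector, and let $I\ge1$ be an integer. A *run on $G$ from $y$* sets $z_0=v_0=y$ and computes, for $i=1,\dots,I$,

$$y_i=\frac{(i-1)z_{i-1}+2v_{i-1}}{i+1},\qquad g_i=P\nabla G(y_i),\qquad z_i=y_i-g_i,\qquad v_i=v_{i-1}-\frac i2\,g_i.$$

Let $T_i(x)=G(y_i)+\nabla G(y_i)^{\mathrm t}(x-y_i)$ and $A=I(I+1)/4$. The run returns the point $z=z_I$, the value $G(z)$, and the affine function $\ell=\sum_iiT_i/(2A)$. It costs $I+1$ evaluations.

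**Lemma 2.2.** *The vector $z-y$ lies in the range of $P$, the inequality $\ell\le G$ holds on $\mathbb R^n$, and*

$$G(z)+A\|P\nabla\ell\|^2/2\le\ell(y).\tag{5}$$

*In particular, $G(z)\le G(y)$.*

*Proof.* All points of the run lie in $\Phi=y+\operatorname{range}P$, and $\ell$ is a convex combination of tangent functions of $G$. Thus, only (5) needs a proof.

Put $a_i=i/2$ and $A_i=i(i+1)/4$, so that $A_i=A_{i-1}+a_i$ and $a_i^2\le A_i$. The function $\|x-y\|^2/2+\sum_{j\le i}a_jT_j(x)$ attains its minimum $\sigma_i$ over $\Phi$ at $v_i$. Let us show by induction that $\sigma_i\ge A_iG(z_i)$. This is trivial for $i=0$, and

$$\begin{aligned}\sigma_i&=\sigma_{i-1}+a_iT_i(v_{i-1})-a_i^2\|g_i\|^2/2\\&\ge A_{i-1}T_i(z_{i-1})+a_iT_i(v_{i-1})-A_i\|g_i\|^2/2\\&=A_i\big(G(y_i)-\|g_i\|^2/2\big)\ \ge\ A_iG(z_i),\end{aligned}$$

where the last step uses (2). Finally, $\sigma_I=A\ell(y)-A^2\|P\nabla\ell\|^2/2$. □

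## 3 Properties of the slice search

From now on, unless stated otherwise, we take

$$I=\lceil\sqrt{512W}\,\rceil,\qquad\text{so that}\qquad A\ge128W\ge2048.\tag{6}$$

Let $U$ be a subspace, and let $P_U$ and $P$ be the orthogonal projectors onto $U$ and $U^\perp$. The search takes place on the slice $u+U^\perp$. Its data are a point $u$, a target value $\tau$ and a tolerance $\delta$ such that

$$u\in U,\qquad\|u\|\le2,\qquad\varepsilon/4<\delta\le1/8,\qquad|\tau-\mathcal J^*|\le2\delta.\tag{7}$$

To rule out a slice, we need a minorant that is almost constant along it. Minimizing $\mathcal J$ accurately on the slice would provide one. However, this could meet new flat directions on every slice, at scales too small for Lemma 2.1 to count. Therefore, when the descent stalls, we tilt the function and probe *higher* level sets. These are common to all slices.

Put $F=\mathcal J-\tau$, and start with $y=u$.

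**Descent stage.**

- (D1) If $F(y)\le\delta$, stop with *progress*.
- (D2) Set $h=\sqrt{AF(y)}$. Perform a run on $F$ from $y$, with result $(z,\ell)$.
- (D3) If $\|z-y\|\ge h/4$, stop with a *segment*.
- (D4) If $F(z)\le F(y)/2$, replace $y$ by $z$ and return to (D1). Otherwise, keep $y$ and $\ell$, and go to (A1).

**Ascent stage.**

- (A1) Set $h=\ell(y)/\|P\nabla\ell\|$, with $h=\infty$ if $P\nabla\ell=0$. If $h\ge2+\|y-u\|$, stop with a *cut*.
- (A2) Set $\lambda=4h/(A\|P\nabla\ell\|)$. Perform a run on $G=F+\lambda\ell$ from $y$, with result $(z,\ell')$.
- (A3) If $\|z-y\|\ge h/4$, stop with a *segment*.
- (A4) Replace $\ell$ by $\ell'/(1+\lambda)$ and return to (A1).

**Lemma 3.1.** *Suppose that Assumption 1 and (7) hold. At each visit to (A1), we have $\ell\le F$ on $\mathbb R^n$ and $\ell(y)>0$. The value of $h^2$ at least doubles from one visit to the next. At every run of either stage,*

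$$\delta<F(y)\le h^2/A\le5.\tag{8}$$

*The search stops after at most $2\Lambda$ runs.*

*Proof.* By (2) and (7), we have $F\ge-2\delta$ everywhere, and

$$F(u)\le\|u-x^*\|^2/2+2\delta\le5.$$

Hence (8) holds in the descent stage. Each accepted move at least halves $F(y)$, so this stage performs at most $\log_2(20/\varepsilon)+1=\Lambda$ runs. Each accepted move is shorter than $\sqrt{AF(y)}/4$. Given (6), it follows that

$$2+\|y-u\|\le2+\frac{\sqrt{5A}}{4(1-2^{-1/2})}\le2\sqrt A.\tag{9}$$

When the ascent stage is entered, we have $\ell\le F$ and $F(z)>F(y)/2>0$. According to (5),

$$\ell(y)\ge F(y)/2+A\|P\nabla\ell\|^2/2\ge\sqrt{AF(y)}\,\|P\nabla\ell\|.$$

Thus, $\ell(y)>0$ and $h^2\ge AF(y)$ at the first visit to (A1).

Assume these properties at some visit, and suppose that (A4) is reached. Then $\ell'\le G\le(1+\lambda)F$, so the new $\ell$ is a minorant of $F$. Since $\|z-y\|<h/4$ and $\delta<h^2/A$,

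$$G(z)\ge-2\delta+\lambda\|P\nabla\ell\|\,(h-h/4)=-2\delta+3h^2/A\ge h^2/A.$$

Applying (5) again, we get

$$\ell'(y)\ge h^2/A+A\|P\nabla\ell'\|^2/2\ge\sqrt2\,h\,\|P\nabla\ell'\|.$$

Hence $\ell'(y)>0$, and $h^2$ at least doubles.

By (9) and the test in (A1), each run of the ascent stage has $A\varepsilon/4<h^2<4A$. This proves (8) for that stage, and bounds its number of runs by $\log_2(16/\varepsilon)+1\le\Lambda$. □

**Theorem 3.1.** *Suppose that Assumption 1 and (7) hold. With at most $1+2\Lambda(I+1)$ evaluations, the search produces one of the following:*

- *(progress) a point $y$ with $\mathcal J(y)\le\tau+\delta$;*
- *(cut) an affine function $m'$ on $U$ such that $m'(u)\ge\tau$, and $m'(P_Ux)\le\mathcal J(x)$ whenever $\|x\|\le2$;*
- *(segment) a segment orthogonal to $U$, contained in $L_\eta$ and of squared length $A\eta/64$, for some $\eta\in(\varepsilon,20]$.*

*Proof.* The count follows from Lemma 3.1, and the first case is immediate.

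In the second case, let $m'(v)=\tau+\ell(v)-2\|P\nabla\ell\|$ for $v\in U$. If $\|x\|\le2$, then $m'(P_Ux)\le\tau+\ell(x)\le\mathcal J(x)$. The test in (A1) gives

$$\ell(u)\ge\ell(y)-\|y-u\|\,\|P\nabla\ell\|\ge2\|P\nabla\ell\|,$$

so that $m'(u)\ge\tau$.

In the third case, let $y'$ be the point of $[y,z]$ at distance $h/4$ from $y$. Write $G=F+\lambda\ell$ in both stages, with $\lambda=0$ in the descent stage. Since $G$ is convex and $G(z)\le G(y)$, we have $G(y')\le G(y)$. By (8),

$$F(y')\le F(y)+\lambda\|P\nabla\ell\|\,h/4\le2h^2/A.$$

Moreover, $\mathcal J-\mathcal J^*\le F+2\delta$. Thus, $[y,y']\subset L_\eta$ with $\eta=4h^2/A$. Its squared length is $h^2/16=A\eta/64$, and (8) gives $\varepsilon<4\delta<\eta\le20$. □

## 4 Global convergence

The outer iteration combines centers of gravity (Refs. 8, 9) with a gap update of the kind used in level methods (Ref. 16). It maintains a subspace $U$, a polyhedral convex function $m$ on $U$, a point $\hat x$, and two numbers $f^-,f^+$. Let $B_U=\{v\in U\mid\|v\|\le2\}$. Initially,

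$$U=\{0\},\qquad\hat x=0,\qquad f^+=\mathcal J(0),\qquad f^-=\mathcal J(0)-1/2,\qquad m\equiv f^-.$$

While $f^+-f^->\varepsilon$, set $\tau=(f^++f^-)/2$ and $\delta=(f^+-f^-)/4$, and perform one of the following steps.

1. If $\min_{B_U}m\ge\tau-\delta$, set $f^-=\tau-\delta$.
2. Otherwise, apply the slice search at the centroid $u$ of $S=\{v\in B_U\mid m(v)\le\tau\}$.
   - After progress, set $\hat x=y$ and $f^+=\tau+\delta$.
   - After a cut, replace $m$ by $\max(m,m')$.
   - After a segment, add its direction to $U$, and extend $m$ so that it is constant along this direction.

The output is $\hat x$. A change of $f^-$ or $f^+$ will be called a *gap update*.

**Lemma 4.1.** *Under Assumption 1, the relations*

$$f^-\le\mathcal J^*\le\mathcal J(\hat x)\le f^+,\qquad m(P_Ux)\le\mathcal J(x)\quad\text{for }\|x\|\le2\tag{10}$$

*hold throughout, and there are at most $3\Lambda$ gap updates. If Assumption 2 or 3 also holds, then $\dim U\le2r\Lambda$.*

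*Proof.* Initially, (10) follows from $\mathcal J(0)\le\mathcal J^*+1/2$. Step 1 preserves it because $\mathcal J^*\ge m(P_Ux^*)$. In Step 2, (10) implies (7), and Theorem 3.1 shows that (10) is preserved. Each gap update multiplies $f^+-f^-$ by $3/4$, which bounds their number by $3\Lambda$.

The directions of the segments are pairwise orthogonal. Put $\eta_j=20\cdot2^{-j}$, and assign a segment to class $j\ge0$ if its parameter satisfies $\eta_j/2<\eta\le\eta_j$. Since $\eta>\varepsilon$, at most $\Lambda$ classes occur. The segments of class $j$ lie in $L_{\eta_j}$, and their squared lengths exceed $A\eta_j/128\ge W\eta_j$. According to Lemma 2.1, there are fewer than $2r$ of them. □

**Lemma 4.2.** *Suppose that Assumption 1 holds, together with Assumption 2 or 3, and that $r\le1/\varepsilon$. Then Step 2 is performed $O(r\Lambda^2)$ times.*

*Proof.* Put $D=2r\Lambda$. At the beginning of each Step 2, let $d=\dim U\le D$ and

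$$\Psi=\ln\big(\operatorname{vol}_d(S)/4^d\big),$$

with $\Psi=0$ when $d=0$. In particular, the first value of $\Psi$ is zero. At each such step, there is $v_0\in B_U$ with $m(v_0)<\tau-\delta$.

Let us first bound $\Psi$ from below. If $e\in U$ and $\|e\|^2\le2\delta$, then $P_Ux^*+e\in B_U$, and

$$m(P_Ux^*+e)\le\mathcal J(x^*+e)\le\mathcal J^*+\delta\le\tau+3\delta.$$

By convexity, the homothety with center $v_0$ and ratio $1/4$ maps this ball into $S$. Thus, $S$ contains a ball of radius $\sqrt{\varepsilon/32}$. Considering the inscribed cube, we obtain, for $d\ge1$,

$$\Psi\ge-\frac d2\ln\frac{128d}{\varepsilon}\ge-CD\Lambda,\tag{11}$$

where we have used $d\le2\Lambda/\varepsilon$.

Now consider two consecutive executions of Step 2. There are three cases.

- *A gap update occurs during the first one or between the two.* With the data of the first one, let $S^+=\{v\in B_U\mid m(v)\le\tau+2\delta\}$. The homothety with center $v_0$ and ratio $1/3$ maps $S^+$ into $S$. Later targets do not exceed $\tau+2\delta$, and $m$ does not decrease. Hence the next set $S$ lies in $S^+$, or in $S^+\times[-2,2]$ if $U$ has been enlarged. Thus, $\Psi$ increases by at most $D\ln3$. This case occurs at most $3\Lambda$ times.
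- *No gap update occurs, and the first search returns a segment.* The next set lies in $S\times[-2,2]$, so $\Psi$ does not increase. This case occurs at most $D$ times.
- *No gap update occurs, and the first search returns a cut.* The function $m'$ is not constant, since otherwise $m'\ge\tau$ would trigger Step 1. As $m'(u)\ge\tau$, the next set lies in the intersection of $S$ with a half-space whose boundary contains the centroid $u$. By Grünbaum's theorem (Ref. 17), such a half-space contains at most a fraction $1-1/\mathrm e$ of the volume of a convex body. Thus, $\Psi$ decreases by at least $1/3$.

Given (11), the third case occurs $O(D\Lambda)$ times. □

**Theorem 4.1.** *Let Assumption 1 hold, and let $\varepsilon\in(0,1/2)$. A deterministic method finds $\hat x$ with $\mathcal J(\hat x)-\mathcal J^*\le\varepsilon R^2$ using at most*

$$C\min\{\varepsilon^{-1/2},\ r^{3/2}\sqrt\kappa\,\Lambda^3\}$$

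*evaluations under Assumption 2, and at most*

$$C\min\{\varepsilon^{-1/2},\ r\sqrt\kappa\,\Lambda^3\}$$

*evaluations under Assumption 3.*

*Proof.* Consider first a single run on $\mathcal J$ from $0$, with $P$ the identity and $I=\lceil\sqrt{2/\varepsilon}\,\rceil$. According to (5),

$$\mathcal J(z)\le\min_x\big(\ell(x)+\|x\|^2/(2A)\big)\le\mathcal J^*+1/(2A)\le\mathcal J^*+\varepsilon.$$

We use this run when $\varepsilon^{-1/2}$ is the smaller term of the minimum.

Otherwise, $r\le1/\varepsilon$ and we use the outer iteration. By Lemmas 4.1 and 4.2, it stops after $O(r\Lambda^2)$ searches, and (10) gives the required accuracy. By Theorem 3.1 and (6), each search costs $O(\Lambda\sqrt W)$ evaluations. □

## 5 Lower bounds

Up to logarithms, the factor $\sqrt r$ in Theorem 4.1 comes from Lemma 2.1. To show that it cannot be removed, we prove that a strongly convex quadratic can be made much more curved in all but a few directions, without any change of its value or gradient at finitely many prescribed points.

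The next lemma uses entropic smoothing of a maximum (Ref. 15). The new feature is that the amount of smoothing adapts to the local spacing of the points, so that the bound depends on their number only.

**Lemma 5.1.** *Let $x_1,\dots,x_M$ be distinct points of a Euclidean space, with $M\ge2$, and let $\ell_i(y)=x_i^{\mathrm t}y-\|x_i\|^2/2$. There is a convex $C^\infty$ function $\psi$ that coincides with $\ell_i$ near $x_i$ for each $i$, and satisfies*

$$\operatorname{tr}\nabla^2\psi(y)\le8\ln(M+1),\quad\forall y.$$

*Proof.* Put $b=4\ln(M+1)$, and define $\chi$ on $[0,1]$ by

$$\chi(0)=0,\qquad\chi'(t)=\frac1b\ln\frac{1+1/M}{t+1/M}.$$

Then $0\le\chi(t)\le t/4$ and $\chi''(t)=-1/(b(t+1/M))$. For a probability vector $p$, and for $z$ in the convex hull of the points, let

$$\Theta_y(p,z)=\sum_sp_s\ell_s(y)+\sum_s\chi(p_s)\|x_s-z\|^2,\qquad\psi_0(y)=\max_p\min_z\Theta_y(p,z).$$

As a maximum of affine functions of $y$, the function $\psi_0$ is convex. Choosing a vertex for $p$ shows that $\psi_0\ge\ell_i$. Conversely, choosing $z=x_i$ gives

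$$\psi_0(y)-\ell_i(y)\le\max_p\sum_sp_s\big[(x_s-x_i)^{\mathrm t}(y-x_i)-\|x_s-x_i\|^2/4\big].$$

Hence $\psi_0=\ell_i$ near $x_i$.

Let us now fix $y$. The function $\Theta_y$ is continuous, concave in $p$ and convex in $z$, on a product of compact convex sets. It therefore has a saddle point $(p,z)$. Put $\bar x=\sum_sp_sx_s$, and

$$B_s(t)=\chi(p_s)+\chi'(p_s)(t-p_s)-\chi(t).$$

First-order optimality of $p$ gives, for every probability vector $p'$,

$$\Theta_y(p',z)\le\psi_0(y)-\sum_s\|x_s-z\|^2B_s(p'_s).$$

We also have $\psi_0(y+v)\le\max_{p'}\Theta_{y+v}(p',z)$ and $\sum_s(p'_s-p_s)=0$. It follows that

$$\psi_0(y+v)-\psi_0(y)-\bar x^{\mathrm t}v\le\sum_{s:\,x_s\ne z}\ \max_{0\le t\le1}\big[(t-p_s)(x_s-z)^{\mathrm t}v-\|x_s-z\|^2B_s(t)\big].\tag{12}$$

Since $B_s(t)\ge(t-p_s)^2/(4b)$, the right-hand side is at most $bM\|v\|^2$. Together with convexity, this implies that $\psi_0$ is differentiable, with a Lipschitz continuous gradient, and that $\nabla\psi_0(y)=\bar x$.

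To refine the estimate, let

$$\pi_s=p_s+1/M,\qquad c_s=\|x_s-z\|^2/b,\qquad a_s=(x_s-z)^{\mathrm t}v.$$

With $\pi=t+1/M$, we have $bB_s(t)=\pi\ln(\pi/\pi_s)-\pi+\pi_s$. Maximizing over all $\pi>0$ bounds the $s$th term of (12) by

$$c_s\pi_s\big(\exp(a_s/c_s)-1-a_s/c_s\big)=\pi_sa_s^2/(2c_s)+o(\|v\|^2).$$

Consequently, wherever $\nabla\psi_0$ is differentiable,

$$\nabla^2\psi_0(y)\preceq b\sum_{s:\,x_s\ne z}\pi_s\frac{(x_s-z)(x_s-z)^{\mathrm t}}{\|x_s-z\|^2}.$$

The trace of the right-hand side is at most $2b$, and the inequality holds almost everywhere.

Finally, let $\psi$ be the convolution of $\psi_0$ with a smooth even probability density of sufficiently small support. This preserves convexity, the trace bound, and the affine pieces near the points $x_i$. □

The following step passes to a conjugate function, in the manner of the Lasry–Lions regularization (Ref. 18).

**Lemma 5.2.** *Let $x_1,\dots,x_M$ be as in Lemma 5.1, and let $K\ge1$. There is a $C^\infty$ function $w$ such that*

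$$w(x_i)=\|x_i\|^2/2,\qquad\nabla w(x_i)=x_i,\qquad i=1,\dots,M.$$

*At every point, the eigenvalues of $\nabla^2w$ lie in $(0,K]$, and at most $8K\ln(M+1)$ of them are smaller than $K/2$.*

*Proof.* Let $V(y)=\|y\|^2/(2K)+(1-1/K)\psi(y)$, and let $w$ be its convex conjugate. Since $V$ is $C^\infty$ and strongly convex, $\nabla V$ is a diffeomorphism, $w$ is $C^\infty$, and $\nabla^2w(\nabla V(y))=\nabla^2V(y)^{-1}$. The interpolation conditions follow from $V(x_i)=\|x_i\|^2/2$ and $\nabla V(x_i)=x_i$.

Each eigenvalue $\zeta\ge0$ of $\nabla^2\psi(y)$ yields the eigenvalue $(1/K+(1-1/K)\zeta)^{-1}$ of $\nabla^2w(\nabla V(y))$. The latter lies in $(0,K]$, and it is smaller than $K/2$ only if $\zeta>1/K$. The trace bound of Lemma 5.1 limits the number of such $\zeta$. □

**Theorem 5.1.** *Let $\kappa\ge4$ and $N\ge1$, and put $\nu=4N+6$. Consider a deterministic method that makes at most $N$ evaluations in dimension $n=\nu-1$. If*

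$$256\,\nu^2\ln(N+3)\le r^3\kappa,\tag{13}$$

*then there is a $C^\infty$ function, satisfying Assumption 1 and satisfying the condition of Assumption 2 at every point of $\mathbb R^n$, on which the error of the output is at least $3R^2/(16\nu^2)$.*

*If $2\nu^2\le r^2\kappa$, the same error occurs on a quadratic satisfying Assumptions 1 and 3.*

*Proof.* We start from the classical tridiagonal example (Ref. 19, Section 2.1.2), with the adaptive rotation of Ref. 20. Let $T$ be the $n\times n$ tridiagonal matrix with diagonal entries $2$ and adjacent entries $-1$. Given an orthonormal basis $o_1,\dots,o_n$, let

$$q(x)=\xi^{\mathrm t}T\xi/16-\beta\xi_1/8,\qquad\xi_i=o_i^{\mathrm t}x,\qquad\beta=\sqrt{3/\nu}.$$

Its minimizer $x^*$ has coordinates $\beta(1-i/\nu)$, so $\|x^*\|\le1$. Its minimum over $\operatorname{span}(o_1,\dots,o_j)$ is $-\beta^2j/(16(j+1))$. The eigenvalues of $H=\nabla^2q$ are at most $1/2$, and they satisfy

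$$\lambda_j=\frac12\sin^2\frac{j\pi}{2\nu}\ge\frac{j^2}{2\nu^2},\qquad j=1,\dots,n.\tag{14}$$

We may suppose that there are exactly $N$ evaluation points $x_1,\dots,x_N$, and we call the output $x_{N+1}$. Fix $o_1$. When $x_j$ is proposed, choose $o_{2j}$ so that $x_j\in\operatorname{span}(o_1,\dots,o_{2j})$, and then choose any admissible $o_{2j+1}$. Since $T$ is tridiagonal, $q(x_j)$ and $\nabla q(x_j)$ depend only on the vectors already chosen. The construction is therefore consistent with any completion of the basis. It gives

$$q(x_{N+1})-q(x^*)\ge\frac{\beta^2}{16}\Big(\frac1{2N+3}-\frac1\nu\Big)=\frac3{16\nu^2}.\tag{15}$$

If $2\nu^2\le r^2\kappa$, then (14) shows that $q$ satisfies Assumption 3. This proves the last assertion.

Now suppose that (13) holds. Let $E$ be the span of the eigenvectors of $H$ with indices larger than $\lfloor r/2\rfloor$, and let $\mu=r^2/(8\nu^2)$. By (14), the eigenvalues of $H$ on $E$ are at least $\mu$. If $E=\{0\}$ or $\mu\ge1/\kappa$, the function $q$ is already suitable.

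Otherwise, put $K=2/(\kappa\mu)$. Apply Lemma 5.2 in $E$ to a set of $N+2$ distinct points that contains $P_Ex_1,\dots,P_Ex_{N+1}$ and $P_Ex^*$, where $P_E$ is the orthogonal projector onto $E$. Define

$$\mathcal J(x)=q(x)+\mu\big(w(P_Ex)-\|P_Ex\|^2/2\big).$$

The Hessian of $\mathcal J$ is block diagonal with respect to $E^\perp\oplus E$. On $E^\perp$, it equals $H$. On $E$, it is bounded from below by $\mu\nabla^2w$, and its eigenvalues are at most $1/2+\mu K=1/2+2/\kappa\le1$. Hence $\mathcal J$ is convex and satisfies (2).

Since $\mu K/2=1/\kappa$, the number of eigenvalues of $\nabla^2\mathcal J(x)$ smaller than $1/\kappa$ is at most

$$\frac r2+8K\ln(N+3)=\frac r2+\frac{128\nu^2\ln(N+3)}{\kappa r^2}\le r,$$

according to (13).

Finally, $\mathcal J$ and $q$ have the same values and gradients at $x_1,\dots,x_{N+1}$ and at $x^*$. Thus, the method behaves identically on both functions, $x^*$ minimizes $\mathcal J$, and (15) holds for $\mathcal J$. □

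**Corollary 5.1.** *For $r\ge1$, $\kappa\ge4$ and $\varepsilon\in(0,1/2)$, the bounds (3) and (4) hold.*

*Proof.* The upper bounds are given by Theorem 4.1. Take $N=N_{\rm mov}$, so that $\nu\le10N$. If $3/(16\nu^2)\le\varepsilon$, then $N\ge c\,\varepsilon^{-1/2}$. Otherwise, $\ln(N+3)\le\Lambda$, and (13) must fail by Theorem 5.1. This gives $N\ge c\,r^{3/2}\sqrt{\kappa/\Lambda}$. The argument for $N_{\rm fix}$ is the same, using the last assertion of the theorem. □

## 6 Discussion

### 6.1 The convex quadratic case

Let us recall the argument of Ref. 5, with the normalization of Section 2. For a quadratic, the error of linear CG after $k$ iterations is at most $\max_\lambda\lambda p(\lambda)^2/2$. Here, $\lambda$ ranges over the spectrum, and $p$ is any polynomial of degree at most $k$ with $p(0)=1$.

Take for $p$ the Chebyshev polynomial of degree $j$ for $[1/\kappa,1]$, normalized at zero, multiplied by $1-\lambda/\lambda_i$ for each eigenvalue $\lambda_i\in(2\varepsilon,1/\kappa)$. Then $|p|\le1$ on $[0,2\varepsilon]$, and $|p|\le2(2\varepsilon)^{-r}\exp(-2j/\sqrt\kappa)$ on $[1/\kappa,1]$. Hence $O(r\sqrt\kappa\,\Lambda)$ iterations suffice.

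For $\varepsilon=1/(r^3\kappa)$, quadratics therefore cost $O(r\sqrt\kappa\log(r\kappa))$ evaluations. By (3), smooth convex functions whose Hessians obey the same spectral condition at every point require at least $c\,r^{3/2}\sqrt{\kappa/\log(r\kappa)}$ evaluations. Thus, no deterministic extension of CG can inherit its quadratic bound on the whole class.

### 6.2 The general case

The closed-form stepsize of Ref. 4, used with the majorant curvature $Q$, does not benefit from Assumption 2. Take $n=1$, $Q=1$, $x_0=0$ and $\mathcal J(x)=2\varepsilon(x-1)^2$, with $\varepsilon\le1/8$. For every conjugacy formula and every relaxation parameter $\theta\in(0,2)$, an inner iteration along a nonzero direction multiplies $x-1$ by $1-4\theta\varepsilon$. At least $1/(32\varepsilon)$ inner iterations are needed, and the same holds for Weiszfeld's method.

Exact searches are not a remedy either. Consider the full-memory CG method, which minimizes $\mathcal J$ over $x_0$ plus the span of all past gradients (see Ref. 21). On quadratics, it coincides with linear CG.

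**Proposition 6.1.** *For every $N\ge1$, there is a function satisfying Assumptions 1 and 3 with $r=2$, $\kappa=4$ and $Q$ the identity, on which the error of the full-memory CG method after $N$ iterations is $R^2/(16(N+1)(N+2))$.*

*Proof.* Let $(e_i)$ be the canonical basis of $\mathbb R^{N+2}$, and let $\mathbf 1=\sum_ie_i$. For $j=0,\dots,N$, prescribe the points, gradients and values

$$x_j=\sum_{i=1}^j8^{j+1-i}e_i,\qquad g_j=-e_{j+1},\qquad f_j=4(2N+1-j).$$

Add the triple $x_*=8(N+1)\mathbf 1$, $g_*=0$, $f_*=0$. For distinct indices $s,j$, we claim that

$$D_{sj}=f_s-f_j-g_j^{\mathrm t}(x_s-x_j)\ge4.$$

Indeed, $D_{sj}=4(j-s)$ if $s<j$, and $D_{sj}=8^{s-j}-4(s-j)$ if $s>j$. Moreover, $D_{*j}=4(j+1)$ and $D_{j*}=f_j$.

Let $Z$ be spanned by $\mathbf 1$ and $a=\sum_i8^{-i}e_i$, and let $\Pi$ be the orthogonal projector onto $Z^\perp$. Then $\Pi x_*=0$, and $\|\Pi x_j\|\le\|x_j-8^{j+1}a\|\le1.01$.

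Subtract the values and gradients of $\|\Pi x\|^2/8$ from the data. The new quantities $D_{sj}$ are at least $3$, and the new gradients differ by at most $2$ in norm. According to Ref. 22, finitely many triples are interpolated by a convex function with $L$-Lipschitz gradient if and only if $D_{sj}\ge\|g_s-g_j\|^2/(2L)$ for all pairs. This condition holds with $L=3/4$. Adding $\|\Pi x\|^2/8$ to the interpolant gives a function $\mathcal J$ that matches the original data and satisfies Assumptions 1 and 3, with $R=\|x_*\|$.

Since $g_j$ is orthogonal to $e_1,\dots,e_j$, the point $x_j$ minimizes $\mathcal J$ on their span. It is the only minimizer there, because this span meets $Z$ only at zero. The iterates are therefore the points $x_j$. Finally, $f_N=4(N+1)$ and $R^2=64(N+1)^2(N+2)$. □

In this example, the iterates travel exponentially far along a flat direction. The proposition concerns bounds in terms of the initial distance, as in (3) and (4), and not bounds in terms of the diameter of the initial level set.

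Let us return to edge-preserving restoration, one of the applications that motivate Ref. 4. Consider

$$\mathcal J(x)=\|Xx-y\|^2/2+\sum_i\varphi(v_i^{\mathrm t}x),\qquad0\le\varphi''\le1,$$

with $\varphi$ of class $C^2$ and with the Geman–Yang majorant $Q=X^{\mathrm t}X+\sum_iv_iv_i^{\mathrm t}$ (Ref. 23). We suppose that $Q$ is invertible and that a minimizer exists. Call $i$ an edge of $x$ if $\varphi''(v_i^{\mathrm t}x)<1/\kappa$. If the images in $L_{20R^2}$ have at most $r$ edges, then Assumption 2 holds, with $E_x$ the orthogonal complement of the corresponding vectors $v_i$. The bound of Theorem 4.1 then depends neither on the number of pixels, nor on the position of the edges, nor on how small $\varphi''$ becomes there.

Three questions are left open. The powers of $\Lambda$ in (3) and (4) do not match. The lower bound in (3) is restricted to deterministic methods, since the function of Theorem 5.1 is built from the evaluation points. Lastly, we have counted evaluations only, and a practical version of the method would require a cheaper substitute for the exact centroids.
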